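# How many labels does GULP need? Sharp bounds for trained linear probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GULP distance $d_\lambda$ bounds the disagreement between population ridge predictors built on two representations. We determine how much of this guarantee survives when the predictors are trained on $n$ labelled examples. Consider unit-norm representations of arbitrary width, with $\lambda\le1$ and $n\lambda\ge\log 2n$. The disagreement on the worst labelling is at most of order $(1+1/(n\lambda^2))\,d_\lambda$, and explicit examples attain this factor. A constant-factor guarantee therefore requires $n\gtrsim\lambda^{-2}$. Computing GULP at the parameter $\sqrt{\lambda^2+1/n}$ reduces the factor to its square root, and no parameter does better, up to constants. For random labels the threshold is $\lambda^{-5/2}$, and well below it GULP can rank pairs in the wrong order by an arbitrarily large factor. Using the largest GULP distance over all parameters in $[\lambda,1]$ lowers both thresholds to exactly the order $\lambda^{-3/2}$.

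## 1 Introduction

A distance between representations is most useful when it predicts how they will behave downstream. The GULP distance of Boix-Adserà, Lawrence, Stepaniants and Rigollet [BLSR22] was designed for this purpose: it bounds the difference between two ridge probes on every task of bounded norm. The probes in that guarantee have access to the whole population. Real probes, including those in the experiments of [BLSR22], are fitted to a finite sample. *How many labels are needed before GULP describes them?*

One might expect about $1/\lambda$, up to a logarithm, since the regularized sample covariance becomes accurate at that point. We show that the answer is polynomially larger.

**Our contributions.** We compare two probes with ridge parameter $\lambda\le 1$, trained on the same $n$ inputs and evaluated on a fresh one. Let $G$ be their disagreement on the worst labelling, and $H$ their normalized disagreement on random labels (Definition 1). Let $d_\mu$ denote GULP with parameter $\mu$. For unit-norm representations and $n\lambda\ge\log2n$, we find the best factor $A$ in each of the following guarantees, up to universal constants.

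| Guarantee | Best factor $A$ | Source |
|---|---|---|
| $G\le A\,d_\lambda$ | $1+1/(n\lambda^2)$ | Thm 1 |
| $G\le A\,d_\mu$, with the best $\mu$ | $1+1/(\sqrt n\,\lambda)$ | Thm 1 |
| $H\le A\,d_\lambda$ | $1+1/(n\lambda^{5/2})$ | Thm 2 |
| $G$ or $H\le A\sup_{\lambda\le\mu\le1}d_\mu$ | $1+1/(n\lambda^{3/2})$ | Thm 3 |

The upper bounds have no additive error and do not depend on the widths. Theorem 1 also covers $n\lambda<\log 2n$. It is sharp there for $\mu\le\sqrt{\lambda^2+1/n}$, and within a factor of order $\sqrt{\log 2n}$ otherwise.

The main examples combine two effects. Variance spread over very many coordinates is invisible to GULP, but acts as extra regularization on a finite sample. Also, GULP barely notices when variance is removed from a dominant feature. Moving variance from a dominant feature into many weak ones therefore changes trained probes at almost no cost in GULP.

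**Related work.** Theorem 3 of [BLSR22] bounds the error in estimating GULP from a sample. Estimation has since been studied for its kernel version [MS25], for shape distances [PLHW23], and for the unregularized kernel distance [XHZW26]. These results concern the value of the distance. Our lower bounds hold even if that value is known exactly.

The closest work is by Harvey, Lipshutz and Williams [HLW24]. They identify the empirical GULP distance with the average disagreement of ridge decoders on the inputs used to fit them. We compare the population distance with disagreement on new inputs. Cortes, Mohri and Talwalkar [CMT10] bound the change in a ridge predictor by the change in its sample kernel matrix. Random-design analyses [CD07, HKZ14] compare each trained probe with its population version, which leaves an additive error even for identical representations.

The regularizing effect of many weak features is well known [EK10, BLLT20, KLS20], and we borrow it for our examples. Our contribution is to determine how large this effect can be relative to GULP, and to prove that nothing else is worse.

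**Outline.** Section 2 defines the two disagreements and proves two structural lemmas. Section 3 states the results, Section 4 constructs the examples, and Section 5 concludes. The proofs of the upper bounds are deferred to Appendix A.

## 2 GULP and trained probes

Let $X\sim P$. A representation $\phi$ is a measurable map into a Euclidean space of any finite dimension. It is *bounded* if $|\phi(x)|\le1$ for all $x$. It is *unit* if $|\phi(x)|=1$ for all $x$ and $\mathbb E\phi(X)=0$. Up to null sets, the unit representations are exactly those that satisfy both the normalization of [BLSR22] and the hypothesis of its Theorem 3.

Throughout, $n\ge2$ and $0<\lambda\le1$, and $\lesssim$ and $\asymp$ hide universal constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(P)$ norm or the operator norm. Kernels are identified with integral operators on $L^2(P)$.

Put $\Sigma_\phi=\mathbb E\phi(X)\phi(X)^\top$ and $K_\phi(x,x')=\phi(x)^\top\phi(x')$. For $\mu>0$, define
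$$
\Pi^\mu_\phi(x,x')=\phi(x)^\top(\Sigma_\phi+\mu)^{-1}\phi(x'),\qquad \Delta_\mu=\Pi^\mu_\phi-\Pi^\mu_\psi,\qquad d_\mu(\phi,\psi)=\|\Delta_\mu\|_{\rm HS}.
$$
This is the GULP distance as it appears in Lemma 1, Proposition 1 and the experiments of [BLSR22]. The supremum over tasks in their Definition 1 is actually the operator norm $\|\Delta_\mu\|$. It is at most $d_\mu$, and strictly smaller when $\Delta_\mu$ has rank two or more. Proposition 1 below shows that the distinction matters.

Since $\Pi_\phi^\mu=K_\phi(K_\phi+\mu)^{-1}$, the resolvent identity gives
$$
\Delta_\mu=\mu(K_\phi+\mu)^{-1}(K_\phi-K_\psi)(K_\psi+\mu)^{-1},\qquad d_\mu\le\frac{\|K_\phi-K_\psi\|_{\rm HS}}{\mu}. \tag{1}
$$

Now draw $X_1,\dots,X_n$ independently from $P$, and give $\mathbb R^n$ the norm $\|y\|_n^2=\frac1n\sum_i y_i^2$. Let $\hat\Sigma_\phi=\frac1n\sum_i\phi(X_i)\phi(X_i)^\top$. The ridge probe trained on labels $y$ is the function
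$$
T_\phi y=\phi(\cdot)^\top(\hat\Sigma_\phi+\lambda)^{-1}\frac1n\sum_iy_i\phi(X_i).
$$
We regard $T_\phi$ as an operator from $(\mathbb R^n,\|\cdot\|_n)$ to $L^2(P)$.

**Definition 1.** The *worst-label* and *random-label disagreements* are
$$
G(\phi,\psi)=\big(\mathbb E\|T_\phi-T_\psi\|^2\big)^{1/2},\qquad H(\phi,\psi)=\big(\mathbb E\|T_\phi-T_\psi\|_{\rm HS}^2\big)^{1/2}.
$$

Thus $G$ is the finite-sample counterpart of the supremum over tasks, and $G\le H$. For independent standard Gaussian labels, $H^2=n\,\mathbb E\|T_\phi y-T_\psi y\|^2$. Hence $H^2/n$ is the expectation of the quantity measured in Section 4.1 of [BLSR22].

### 2.1 Structural properties

We first express the difference between trained probes through the GULP kernel. Write $S\beta=\phi(\cdot)^\top\beta$, $S_n\beta=(\phi(X_i)^\top\beta)_i$ and $R=(\hat\Sigma_\phi+\lambda)^{-1}$, so that $T_\phi=SRS_n^*$. For a function $g$, let $g|_n=(g(X_i))_i$.

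**Lemma 1.** *Fix $\mu>0$ and $y\in\mathbb R^n$. Let $r=y-(T_\psi y)|_n$ and*
$$
g(x)=\int\Delta_\mu(x,x')\,(T_\psi y)(x')\,dP(x')+\frac{\mu}{\lambda n}\sum_j\Delta_\mu(x,X_j)\,r_j .
$$
*Then*
$$
T_\phi y-T_\psi y=g+\frac\lambda\mu SRS^*g-T_\phi(g|_n). \tag{2}
$$

*Proof.* Write $T_\psi y=\psi^\top\gamma$. The normal equations say that $\lambda\gamma=\frac1n\sum_jr_j\psi(X_j)$. Hence the signed measure $m=(\psi^\top\gamma)P+\frac{\mu}{\lambda n}\sum_jr_j\delta_{X_j}$ satisfies $\int\psi\,dm=(\Sigma_\psi+\mu)\gamma$. It follows that
$$
g=\int\Delta_\mu(\cdot,x')\,dm(x')=S\theta-T_\psi y,\qquad\text{where }(\Sigma_\phi+\mu)\theta=S^*T_\psi y+\frac\mu\lambda S_n^*r .
$$
The equation for $\theta$ can be written as $\lambda\theta+\frac\lambda\mu S^*g=S_n^*r$. Substituting $r=y-S_n\theta+g|_n$ gives
$$
\theta=R\Big(S_n^*y+S_n^*(g|_n)-\frac\lambda\mu S^*g\Big).
$$
Apply $S$ and use $S\theta=g+T_\psi y$. ∎

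The vector $g|_n$ contains the diagonal values $\Delta_\mu(X_i,X_i)$, which an $L^2(P\otimes P)$ norm does not directly control. Define
$$
c_\mu(x)=\mu\,\Delta_\mu(x,x),\qquad a_\mu(x)=\|\Delta_\mu(x,\cdot)\|,\qquad \nu_\lambda=\|c_\lambda\|,\qquad d_{[\lambda,1]}=\sup_{\lambda\le\mu\le1}d_\mu .
$$
Note that $\|a_\mu\|=d_\mu$.

**Lemma 2.** *For unit representations,*
$$
|c_\mu(x)|\le \frac{d_\mu}{\mu}+2a_\mu(x),\qquad \nu_\lambda\le\frac{3d_\lambda}{\lambda},\qquad \nu_\lambda\le5\,d_{[\lambda,1]}.
$$

*Proof.* Fix $x$, and put $k=K_\phi(x,\cdot)$ and $k'=K_\psi(x,\cdot)$. Both have norm at most one. Integrate against the product of the measures $kP+\mu\delta_x$ and $k'P+\mu\delta_x$. The first measure integrates $\phi$ to $(\Sigma_\phi+\mu)\phi(x)$, so $\Pi_\phi^\mu$ has integral $\langle k,k'\rangle+\mu|\phi(x)|^2$. Likewise, $\Pi_\psi^\mu$ has integral $\langle k,k'\rangle+\mu|\psi(x)|^2$. These are equal, so
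$$
0=\langle k,\Delta_\mu k'\rangle+\mu\langle k+k',\Delta_\mu(x,\cdot)\rangle+\mu^2\Delta_\mu(x,x).
$$
This proves the first bound. Taking $L^2$ norms gives the second.

For the third, observe that
$$
\partial_\mu\big[\mu\Pi_\phi^\mu(x,x)\big]=\phi(x)^\top\Sigma_\phi(\Sigma_\phi+\mu)^{-2}\phi(x)=\|\Pi_\phi^\mu(x,\cdot)\|^2\le\frac1{4\mu}.
$$
Factoring a difference of squares gives $|\partial_\mu c_\mu(x)|\le a_\mu(x)/\sqrt\mu$. By Minkowski's inequality,
$$
\nu_\lambda\le\nu_1+\int_\lambda^1d_\mu\,\mu^{-1/2}\,d\mu\le5\,d_{[\lambda,1]}.\qquad∎
$$

## 3 What GULP guarantees from $n$ labels

We allow the GULP parameter $\mu$ to differ from the probe parameter $\lambda$. Let $A(n,\lambda,\mu)$ be the least constant such that $G\le A\,d_\mu$ for every $P$ and every pair of unit representations. Set
$$
\mu_*^2=\lambda^2+\frac1n,\qquad \sigma_0^2=1+\frac1{n\lambda},\qquad \sigma^2=1+\frac{\log2n}{n\lambda}.
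$$

**Theorem 1.** *For all $n\ge2$, $\lambda\in(0,1]$ and $\mu>0$,*
$$
\sigma_0\,\frac\mu\lambda+\sigma\,\frac{\mu_*^2}{\lambda\mu}\ \lesssim\ A(n,\lambda,\mu)\ \lesssim\ \sigma\Big(\frac\mu\lambda+\frac{\mu_*^2}{\lambda\mu}\Big).
$$
*The two sides have the same order if $\mu\le\mu_*$ or $n\lambda\ge\log2n$. With $\sigma_0$ in place of $\sigma$, the lower bound already holds for the root mean square disagreement on one task $y_i=\eta(X_i)$, where $|\eta|\le1$ and $\eta$ is fixed before sampling.*

In particular,
$$
A(n,\lambda,\lambda)\asymp\sigma\Big(1+\frac1{n\lambda^2}\Big),\qquad A(n,\lambda,\mu_*)\asymp\sigma\Big(1+\frac1{n\lambda^2}\Big)^{1/2}.
$$
Every $\mu$ satisfies $A\gtrsim\sigma_0\mu_*/\lambda$. So some GULP parameter gives a constant-factor guarantee if and only if $n\gtrsim\lambda^{-2}$. When $n\lambda\ge\log 2n$, the choice $\mu_*$ is optimal up to constants, and any other choice multiplies the factor by order $\mu/\mu_*+\mu_*/\mu$.

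The failure need not be small in absolute terms. At $\lambda=1/n$, Section 4.2 gives a pair with $d_\lambda\lesssim1/n$ whose probes differ by a constant on a fixed task.

We next turn to random labels, for which GULP is the correct limit.

**Theorem 2.** *Assume $n\lambda\ge\log2n$. All bounded representations satisfy*
$$
|H-d_\lambda|\lesssim\frac{d_\lambda}{\sqrt{n\lambda}}+\frac{\nu_\lambda}{n\lambda^{3/2}}. \tag{3}
$$
*Over unit representations, the least constant in $H\le A\,d_\lambda$ has order $1+1/(n\lambda^{5/2})$. Moreover, there are unit representations $\phi,\psi,\chi$ of one input distribution with*
$$
d_\lambda(\phi,\psi)\lesssim\lambda,\quad H(\phi,\psi)\gtrsim\frac1{n\lambda^{3/2}},\qquad\quad d_\lambda(\phi,\chi)\gtrsim\frac1{n\lambda^{3/2}},\quad H(\phi,\chi)\lesssim\lambda. \tag{4}
$$

If $n\lambda^{5/2}\to\infty$, then (3) and Lemma 2 show that $H/d_\lambda\to1$ uniformly over unit pairs with $d_\lambda>0$. If $n\lambda^{5/2}\to0$ within the range of the theorem, then GULP and the random-label experiment order the two pairs in (4) oppositely, each by a diverging factor.

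Using many parameters at once helps, but only up to a point.

**Theorem 3.** *Assume $n\lambda\ge\log2n$. Over unit representations, the least constants in $G\le A\,d_{[\lambda,1]}$ and in $H\le A\,d_{[\lambda,1]}$ both have order $1+1/(n\lambda^{3/2})$.*

The upper bound of Theorem 1 and inequality (3) are proved in Appendix A. In both proofs, we separate the diagonal terms in (2) and bound the rest by second moments of $\Delta_\mu$. The other upper bounds in Theorems 2 and 3 follow from (3), Lemma 2 and $G\le H$. The lower bounds are proved in Section 4.

Inequality (3) also suggests a repair. The quantity $\nu_\lambda$ is the $L^2(P)$ distance between the functions $\lambda\Pi^\lambda_\phi(x,x)$ and $\lambda\Pi^\lambda_\psi(x,x)$, which are rescaled ridge leverage scores [AM15]. Therefore
$$
\Big(d_\lambda^2+\frac{\nu_\lambda^2}{n^2\lambda^3}\Big)^{1/2}
$$
is again a Hilbertian pseudometric. It bounds $G$ and $H$ up to a universal constant for all bounded representations once $n\lambda\ge\log2n$.

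Finally, two natural strengthenings of Theorem 1 are impossible.

**Proposition 1.** *Fix any $n,\lambda,\mu$.*

*(a) No finite $A$ gives $G\le A\|\Delta_\mu\|$ for all unit representations.*

*(b) No finite $A$ gives $G\le A\,d_\mu$ for all centered representations with $\mathbb E|\phi(X)|^2=1$ and $|\phi|^2\le3/2$.*

## 4 Examples

Throughout this section, $\rho=n\lambda$.

### 4.1 GULP does not see variance spread over many coordinates

Let $Z$ take finitely many values. We specify a representation by a *core* $\bar\phi(Z)$ and a *noise level* $v(Z)\ge0$. Let $J$ be uniform on $\{1,\dots,M\}$ and let $\varepsilon$ be a uniform sign, with $Z,J,\varepsilon$ independent. Put $X=(Z,J,\varepsilon)$ and
$$
\phi(X)=\varepsilon\big(\bar\phi(Z),\sqrt{v(Z)}\,e_J\big).
$$
Unless stated otherwise, $v=1-|\bar\phi|^2$, so that $\phi$ is unit. Let $\Phi$ be the matrix with rows $\bar\phi(Z_i)^\top$.

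**Lemma 3.** *Consider two such representations and let $M\to\infty$. Then $d_\mu$ and $\|\Delta_\mu\|$ converge to their values for the cores, uniformly for $\mu$ bounded away from zero. Also, $G$ and $H$ converge to the values obtained from the operators*
$$
T_\phi y=\bar\phi(\cdot)^\top\Phi^\top\big(\Phi\Phi^\top+\operatorname{diag}(v(Z_i))+\rho\big)^{-1}y. \tag{5}
$$
*The mean square disagreement on a task $\varepsilon\eta(Z)$ converges to that obtained from (5) with $y_i=\eta(Z_i)$.*

*Proof.* The signs act as isometries on labels and on functions, so we may drop them. The noise coordinates add $\sqrt{v(Z)v(Z')}\,\mathbf 1\{J=J'\}$ to the kernel. This term has Hilbert–Schmidt norm $O(M^{-1/2})$, so (1) gives the first claim.

In dual form, the probe is $\sum_i\alpha_iK_\phi(\cdot,X_i)$, where $\alpha=(\Gamma+\rho)^{-1}y$ and $\Gamma$ is the Gram matrix. With probability tending to one the $J_i$ are distinct, and then $\Gamma=\Phi\Phi^\top+\operatorname{diag}(v(Z_i))$. Each $K_\phi(\cdot,X_i)$ is within $O(M^{-1/2})$ of $K_{\bar\phi}(\cdot,Z_i)$ in $L^2$. The probe operators have rank at most $n$ and norms bounded independently of $M$, so the expectations converge. ∎

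From now on we compute with cores and with (5). The resulting bounds hold for a sufficiently large finite $M$, after changing constants.

*Proof of Proposition 1.* (a) Let $Z$ be uniform on $\{1,\dots,N\}$, with $\bar\phi=e_Z$ and $\bar\psi=0$. Then $\|\Delta_\mu\|\le1/(N\mu)$ and $T_\psi=0$. For the all-ones labels, $T_\phi y$ is at least $1/(1+\rho)$ at $Z_1$. Thus $G\ge1/((1+\rho)\sqrt N)$. Let $N\to\infty$.

(b) Let $Z$ be uniform on $\{1,2\}$, with both cores equal to $e_Z/\sqrt2$. Take the noise levels $\mathbf 1\{Z=1\}$ and $\mathbf 1\{Z=2\}$. Then $d_\mu\to0$ as $M\to\infty$. If the value $1$ is sampled $n_1\ge1$ times, the limiting probes for the all-ones labels take the values $n_1/(n_1+2\rho+2)$ and $n_1/(n_1+2\rho)$ there. Hence $G$ has a positive limit. ∎

### 4.2 A dominant feature can pay for the noise

Choose an integer $1\le N\le1/\lambda$ and a number $0\le p\le1/(2N)$. Put $b=N\lambda/4$ and $q=1-Np$. For each *group* $j\in\{1,\dots,N\}$, the variable $Z$ takes two *common* values $(j,\pm1)$, with probability $q/(2N)$ each, and one *rare* value $(j,0)$, with probability $p$.

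Let $t=\min(\rho,1)/4$. For $s=\pm1$, define
$$
\bar\phi(j,s)=\sqrt{1-b}\,e_0+s\sqrt b\,e_j,\qquad \bar\psi(j,s)=\sqrt{1-b-t}\,e_0+s\sqrt b\,e_j,
$$
and set $\bar\phi(j,0)=\bar\psi(j,0)=e_j$. Thus $\phi$ has no noise, while $\psi$ has noise level $t$ on common inputs.

The coordinates of each core are orthogonal in $L^2$. The cores differ only in the scale of coordinate $0$, whose second moments $x=q(1-b)$ and $x'=q(1-b-t)$ are at least $1/4$. Hence
$$
d_\mu(\phi,\psi)=\frac{x}{x+\mu}-\frac{x'}{x'+\mu}\le16\mu t. \tag{6}
$$
Each coordinate $j\ge1$ has second moment $\Sigma_{jj}\ge\lambda/8+p$.

Fix a group $j$. Let $n_\pm$ count its two common values in the sample, and put $m=n_++n_-$. Call the group *good* if its rare value is not sampled, $n_\pm\ge n/(32N)$, and $m\le12n/N$.

Let $z_i=s$ if $Z_i=(j,s)$, and let $z_i=0$ outside the group. Center $z$ within the group by setting $\alpha_i=z_i-\frac{n_+-n_-}{m}z_i^2$. Then $\sum_i\alpha_i=0$ and $z^\top\alpha=|\alpha|^2=4n_+n_-/m$. For a good group,
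$$
\rho/64\le b|\alpha|^2\le bm\le3\rho. \tag{7}
$$

**Claim 1.** *For each good group there is a nonzero $y$, supported on that group and depending only on $Z_i$, such that*
$$
\|T_\phi y-T_\psi y\|\gtrsim\frac t\rho\sqrt{1+\frac p\lambda}\ \|y\|_n .
$$

*Proof.* Let $\Psi$ be the sample matrix of $\bar\psi$. We have $\Phi^\top\alpha=\Psi^\top\alpha=\sqrt b\,|\alpha|^2e_j$ and $\Phi e_j=\Psi e_j=\sqrt b\,z$. Take
$$
y=b|\alpha|^2z+(\rho+t)\alpha .
$$
The dual coefficient vector of $y$ for $\psi$ is $\alpha$. The dual coefficient vector of $y-t\alpha$ for $\phi$ is also $\alpha$. The two resulting probes coincide, so $T_\phi y-T_\psi y=t\,T_\phi\alpha$.

Write $T_\phi\alpha=\bar\phi^\top\beta$, where $\beta=(\Phi^\top\Phi+\rho)^{-1}\Phi^\top\alpha$. Every positive definite matrix $B$ satisfies $(B^{-1})_{jj}\ge1/B_{jj}$. Since the coordinates of $\bar\phi$ are orthogonal,
$$
\|T_\phi\alpha\|\ge\sqrt{\Sigma_{jj}}\,\beta_j\ge\sqrt{\Sigma_{jj}}\,\frac{\sqrt b\,|\alpha|^2}{bm+\rho}.
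$$
Also $\|y\|_n\le(bm+\rho+t)|\alpha|/\sqrt n$. By (7) and $t\le\rho$,
$$
\frac{\|T_\phi y-T_\psi y\|}{\|y\|_n}\gtrsim\frac{t\sqrt{\Sigma_{jj}\,n\rho}}{\rho^2}=\frac t\rho\sqrt{\frac{\Sigma_{jj}}\lambda}.\qquad∎
$$

**Claim 2.** *Each of the following events has probability bounded below by a universal constant.*

*(i) The only group is good, when $N=1$ and $p=1/n$.*

*(ii) Some group is good, when $n$ exceeds a universal constant, $N=\lfloor\sqrt n\rfloor$ and $p=(\log n)/(4n)$.*

*(iii) A given group is good, when $N\le n$ and $p=0$.*

*Proof.* Given $m\ge2$, Chebyshev's inequality shows that $\min(n_+,n_-)\ge m/8$ with probability at least $1/9$. For (i), it remains to note that the rare value is missed with probability $(1-1/n)^n\ge1/4$.

For (ii), each rare value is missed with probability at least $n^{-1/3}$. These events are pairwise negatively correlated, since $(1-2p)^n\le(1-p)^{2n}$. By Chebyshev's inequality, some rare value is missed with probability tending to one. By Chernoff's inequality, all common counts lie in $[n/(8N),n/N]$ with probability tending to one.

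For (iii), $m$ is binomial with mean $w=n/N\ge1$. We have $m\ge\max(2,w/4)$ with probability at least $1/(2e)$. For $w\ge8$ this follows from Chebyshev's inequality. For $w<8$ it follows from $\mathbb P(m\ge2)\ge\mathbb P(\mathrm{Bin}(n,1/n)=2)\ge1/(2e)$. Finally, $\mathbb P(m>12w)\le1/12<1/(2e)$. ∎

Combining (6), Claim 1 and Claim 2(i) gives $A\gtrsim\sigma_0/(n\lambda\mu)$. If $n$ is large and $\lambda\le n^{-1/2}$, the parameters in (ii) are admissible and replace $\sigma_0$ by $\sigma$. In all other cases $\sigma\asymp\sigma_0$. Thus
$$
A(n,\lambda,\mu)\gtrsim\frac{\sigma}{n\lambda\mu}. \tag{8}
$$

In case (i), a fixed task suffices. The labels in Claim 1 are a combination of the indicators of $(1,1)$ and $(1,-1)$. Their coefficients are $O(\|y\|_n)$, because $n_\pm\ge n/32$. By linearity, one of these two indicator tasks has root mean square disagreement $\gtrsim\sigma_0t/\rho$.

### 4.3 A mismatched GULP parameter loses a further factor

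**Large $\mu$.** Keep $\phi$ from Section 4.2, with $N=1$ and $p=1/n$. Duplicate its weak feature on the common inputs:
$$
\bar\psi(1,s)=\sqrt{1-2b}\,e_0+s\sqrt b\,(e_1+e_2),\qquad\bar\psi(1,0)=e_1 .
$$
The kernels differ by at most $2b$ pointwise, so $d_\mu\le\lambda/\mu$ by (1).

Suppose the group is good, and take $y=2b|\alpha|^2z+\rho\alpha$. Then $\|y\|_n\lesssim\rho$. The vector $\alpha$ is the dual coefficient vector of $y$ for $\psi$, and of $y-b|\alpha|^2z$ for $\phi$. Therefore
$$
T_\phi y-T_\psi y=b|\alpha|^2(T_\phi z-\zeta),\qquad\text{where }\zeta(1,s)=s\text{ for }s\in\{-1,0,1\}.
$$
Since $z=\Phi e_1/\sqrt b$, the coefficient of coordinate $1$ in $T_\phi z$ is $\theta/\sqrt b$, where
$$
\theta=1-\frac\rho L,\qquad L=\frac{1}{[(\Phi^\top\Phi+\rho)^{-1}]_{11}}=\min_{u:\,u_1=1}\big(|\Phi u|^2+\rho|u|^2\big).
$$
We have $b|\alpha|^2+\rho\le L\le bm+\rho$, so (7) gives $1/65\le\theta\le3/4$.

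The function $T_\phi z-\zeta$ equals $\theta/\sqrt b$ at the rare value. Its odd part on the common values is $(\theta-1)s$. Hence its squared norm is at least $p\theta^2/b+q(1-\theta)^2\gtrsim\sigma_0^2$. By Claim 2(i),
$$
G\gtrsim\sigma_0,\qquad d_\mu\le\lambda/\mu . \tag{9}
$$
As in Section 4.2, one of two fixed indicator tasks attains this disagreement up to a constant.

**Small $\mu$.** Let $Z$ be constant, with scalar cores $\bar\phi=1$ and $\bar\psi=1/\sqrt2$. For the all-ones labels,
$$
T_\phi y-T_\psi y=\frac1{1+\lambda}-\frac1{1+1/n+2\lambda}\ge\frac\lambda7,\qquad d_\mu=\frac1{1+\mu}-\frac1{1+2\mu}\le\mu. \tag{10}
$$

*Proof of the lower bound in Theorem 1.* Bounds (8) and (9) give the terms $\sigma/(n\lambda\mu)$ and $\sigma_0\mu/\lambda$. The remaining term is $\sigma\lambda/\mu$. If $\lambda\ge n^{-1/2}$, then $\sigma\lesssim1$ and (10) gives it. Otherwise $\lambda\le1/(n\lambda)$ and (8) gives it. The same argument with $\sigma_0$ in place of $\sigma$ uses only fixed tasks. ∎

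### 4.4 GULP can reverse the ranking given by random labels

*Proof of the lower bounds in Theorem 2.* Here $\rho\ge1$, so $t=1/4$. Take $\phi,\psi$ from Section 4.2 with $N=\lfloor1/\lambda\rfloor$ and $p=0$. By (6), $d_\lambda(\phi,\psi)\le4\lambda$. The label vectors from Claim 1 have disjoint supports for different groups, so they are orthogonal. Claim 2(iii) now gives
$$
H(\phi,\psi)^2\gtrsim\frac N{\rho^2}\asymp\frac1{n^2\lambda^3}.
$$

To build $\chi$, we enlarge the weak features just enough to cancel the noise. Put $\omega=1+t/\rho\le5/4$ and
$$
\bar\chi(j,s)=\sqrt{1-\omega b-t}\,e_0+s\sqrt{\omega b}\,e_j .
$$
The second moment of each weak coordinate changes from $\lambda/4$ to $\omega\lambda/4$. Thus
$$
d_\lambda(\phi,\chi)\ge\sqrt N\Big(\frac\omega{\omega+4}-\frac15\Big)\gtrsim\frac1{n\lambda^{3/2}}.
$$

The noise level of $\chi$ is $t$, and $\rho+t=\omega\rho$. So the operator (5) for $\chi$ is the ordinary ridge operator of the bounded representation $\bar\chi/\sqrt\omega$. This representation differs from $\bar\phi$ only in its constant coordinate, whose square is at least $7/20$. For that pair, $\Delta_\lambda$ is a constant of size $O(\lambda)$, so $d_\lambda\lesssim\lambda$ and $\nu_\lambda\lesssim\lambda^2$. Inequality (3) gives $H(\phi,\chi)\lesssim\lambda$, which completes (4).

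The pair $(\phi,\psi)$ forces $A\gtrsim1/(n\lambda^{5/2})$, and the pair in (9) forces $A\gtrsim1$. ∎

### 4.5 One rare input limits all parameters at once

*Proof of the lower bound in Theorem 3.* The pair in (9) has $G\gtrsim1$ and $d_{[\lambda,1]}\le1$. For the other term, let $Z\in\{0,1,*\}$, with $\mathbb P(Z=1)=\lambda/4$ and $\mathbb P(Z=*)=1/(4n)$. Both cores send $0$ to $e_0$ and $1$ to $e_1$, while
$$
\bar\phi(*)=(e_0+e_1)/\sqrt2,\qquad\bar\psi(*)=e_1/\sqrt2 .
$$

Let $u,u'$ be coordinate $0$ of the two cores. Put $w=u-u'$ and $h=\mathbf 1\{Z=0\}/\mathbb P(Z=0)$. Then
$$
K_{\bar\phi}-K_{\bar\psi}=u\otimes w+w\otimes u',\qquad u=K_{\bar\phi}h,\qquad u'=K_{\bar\psi}h .
$$
The identity in (1) yields $d_\mu\le2\|h\|\|w\|\lesssim n^{-1/2}$ for every $\mu$.

Let $n_0,n_1$ count the values $0,1$ in the sample. With probability at least $3/16$, the value $*$ occurs exactly once. Given this, Markov's inequality gives $n_1\le\lambda(n-1)/2$ with probability at least $3/7$. On the resulting event, $n_1\le\rho$ and $n_0\ge\rho/4$.

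Label the rare sample $\sqrt n$ and all others $0$, so that $\|y\|_n=1$. Eliminating the other dual coefficients in (5), the two predictions at $Z=1$ are
$$
\frac{\sqrt{n/2}\;\rho}{(\rho+n_1)D_\phi}\qquad\text{and}\qquad\frac{\sqrt{n/2}\;\rho}{(\rho+n_1)D_\psi},
$$
where
$$
D_\phi=\rho+\frac{\rho}{2(\rho+n_1)}+\frac\rho{2(\rho+n_0)},\qquad D_\psi=\rho+\frac{\rho}{2(\rho+n_1)}+\frac12 .
$$
Both numbers lie in $[\rho,2\rho]$, and they differ by at least $1/10$. So the predictions differ by $\gtrsim\sqrt n/\rho^2$ on a set of probability $\lambda/4$. Hence $H\ge G\gtrsim\rho^{-3/2}$, and
$$
\frac{G}{d_{[\lambda,1]}}\gtrsim\frac{\sqrt n}{\rho^{3/2}}=\frac1{n\lambda^{3/2}}.\qquad∎
$$

## 5 Conclusion

For unit representations, one GULP value controls trained probes up to a constant precisely when $n\gtrsim\lambda^{-2}$. In the range $n\lambda\ge\log2n$, the threshold is $\lambda^{-5/2}$ for random labels and $\lambda^{-3/2}$ when all parameters in $[\lambda,1]$ are used. In that range the loss comes from the diagonal of the GULP kernel, and adding a leverage-score term removes it.

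These are worst-case statements, attained by very wide representations, and they do not contradict the good empirical performance reported in [BLSR22]. Inequality (3) shows that $\nu_\lambda$ is the quantity to measure on real networks. One gap remains in Theorem 1: when $n\lambda<\log2n$ and $\mu>\mu_*$, the bounds can differ by a factor of order $\sqrt{\log2n}$.

## References

[AM15] A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

[BLLT20] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[BLSR22] E. Boix-Adserà, H. Lawrence, G. Stepaniants and P. Rigollet. GULP: a prediction-based metric between representations. *NeurIPS*, 2022. arXiv:2210.06545.

[CD07] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.

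[CMT10] C. Cortes, M. Mohri and A. Talwalkar. On the impact of kernel approximation on learning accuracy. *AISTATS*, 2010.

[EK10] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.

[HKZ14] D. Hsu, S. Kakade and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.*, 2014.

[HLW24] S. Harvey, D. Lipshutz and A. Williams. What representational similarity measures imply about decodable information. arXiv:2411.08197, 2024.

[KLS20] D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.

[MS25] S. Mukherjee and B. Sriperumbudur. Uniform Kernel Prober. arXiv:2502.07369, 2025.

[PLHW23] D. Pospisil, B. Larsen, S. Harvey and A. Williams. Estimating shape distances on neural representations with limited samples. arXiv:2310.05742, 2023.

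[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[XHZW26] S. Xiong, S. Harvey, J. Zavatone-Veth and A. Williams. Centered Kernel Distance: dimension-free error bounds for comparing neural representations. arXiv:2611.33447, 2026.

## A Deferred proofs

### A.1 Conditional control of the sample covariance

GULP controls only the second moment of $\Delta_\mu$. We therefore need the usual covariance comparison to hold conditionally on any two sample points.

We use the intrinsic-dimension Bernstein inequality, due to Minsker, in the form of [Tro15, Theorem 7.7.1]. Let $B_i$ be independent centered symmetric matrices with $\|B_i\|\le L$ and $\sum_i\mathbb EB_i^2\preceq\Lambda$. Then, for $s\ge\|\Lambda\|^{1/2}+L/3$,
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iB_i\Big)\ge s\Big)\le\frac{4\operatorname{tr}\Lambda}{\|\Lambda\|}\exp\Big(-\frac{s^2/2}{\|\Lambda\|+Ls/3}\Big).
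$$

**Lemma 4.** *For bounded $\phi,\psi$, there is a random variable $\kappa\ge2$ such that*
$$
\|SRS^*\|\le\kappa,\qquad\|SR\|\le\sqrt{\kappa/\lambda},\qquad\|T_\phi\|,\|T_\psi\|\le\sqrt\kappa .
$$
*For all $i,j$ and $1\le p\le3$, it satisfies $\mathbb E[\kappa^p\mid X_i,X_j]\lesssim\sigma^{2p}$. If $n\lambda\ge\log2n$, then also $\mathbb E[(\kappa-32)_+\mid X_i,X_j]\lesssim n^{-2}$.*

*Proof.* Let $U\ge0$ be the least number such that $\Sigma_f\preceq2\hat\Sigma_f+U/n$ for both $f=\phi$ and $f=\psi$. Put $\kappa=2+U/(n\lambda)$. Then $\Sigma_f\preceq\kappa(\hat\Sigma_f+\lambda)$, so $\|SR^{1/2}\|^2\le\kappa$. Together with $\|R^{1/2}S_n^*\|\le1$ and $\|R\|\le1/\lambda$, and the same facts for $\psi$, this gives the operator bounds.

Fix $u\ge8$. Put $\xi_i=(\Sigma_f+u/n)^{-1/2}f(X_i)$ and $B_i=(\mathbb E\xi_i\xi_i^\top-\xi_i\xi_i^\top)/n$. Then $\|B_i\|\le1/u$ and $\sum_i\mathbb EB_i^2\preceq\mathbb E\xi_1\xi_1^\top/u$.

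The matrix $\mathbb E\xi_1\xi_1^\top$ has norm at most $1$ and trace at most $n$. Raise its top eigenvalue to $1$ and divide by $u$ to obtain $\Lambda$. Then $\|\Lambda\|=1/u$ and $\operatorname{tr}\Lambda/\|\Lambda\|\le2n$. Bernstein's inequality with $s=1/2$ and a union bound over $f$ give
$$
\mathbb P(U>u)\le16n\,e^{-u/10}.
$$
Resampling two points changes $U$ by at most $4$. Hence $\mathbb P(U>u+4\mid X_i,X_j)\le16ne^{-u/10}$. Integrating this tail gives the moment bounds. For the last claim, use $(\kappa-32)_+\le(U-30\log2n)_+$ and integrate again. ∎

In the rest of the appendix, we drop the subscript $\mu$ from $\Delta,d,a,c$. Define
$$
V^2=d^2+\frac1n\sum_ia(X_i)^2+\frac1{n^2}\sum_{i\ne j}\Delta(X_i,X_j)^2 .
$$
Each summand depends on at most two sample points, and $\mathbb EV^2\le3d^2$. By Lemma 4,
$$
\mathbb E[\kappa^pV^2]\lesssim\sigma^{2p}d^2\qquad(1\le p\le3). \tag{11}
$$
In Lemma 1, the map $y\mapsto r$ is a contraction. We split
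$$
g(X_i)=g_i^\circ+\frac{c(X_i)\,r_i}{n\lambda}, \tag{12}
$$
where $g^\circ_i$ is $g(X_i)$ with the term $j=i$ omitted from its defining sum.

### A.2 Worst labels, proof of the upper bound in Theorem 1

Let $\|y\|_n\le1$. Then $\|r\|_n\le1$ and $\|T_\psi y\|\le\sqrt\kappa$. Applying Cauchy–Schwarz to each of the two terms defining $g$ gives
$$
\|g\|,\ \|g^\circ\|_n\le\Big(\sqrt\kappa+\frac\mu\lambda\Big)V .
$$
By Lemma 2, $\max_i|c(X_i)|\le(1/\mu+2\sqrt n)V$. Substituting into (2) and (12),
$$
\|T_\phi-T_\psi\|\le V\Big(1+\frac{\kappa\lambda}\mu+\sqrt\kappa\Big)\Big(\sqrt\kappa+\frac\mu\lambda\Big)+V\sqrt\kappa\Big(\frac1{n\lambda\mu}+\frac2{\sqrt n\,\lambda}\Big).
$$
The arithmetic–geometric mean inequality gives
$$
2\sqrt\kappa\le\frac\mu\lambda+\frac{\kappa\lambda}\mu,\qquad\frac2{\sqrt n\,\lambda}\le\frac\mu\lambda+\frac1{n\lambda\mu}.
$$
Since $\kappa\ge1$, it follows that
$$
\|T_\phi-T_\psi\|\lesssim V\sqrt\kappa\Big(\frac\mu\lambda+\frac{\kappa\lambda^2+1/n}{\lambda\mu}\Big).
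$$
Square, take expectations, and apply (11). Finally, note that
$$
\sigma^2\lambda^2=\lambda^2+\frac{\lambda\log2n}n\lesssim\lambda^2+\frac{\log^22n}{n^2}\lesssim\mu_*^2.\qquad∎
$$

### A.3 Random labels, proof of inequality (3)

Take $\mu=\lambda$. The hypothesis gives $\sigma\le\sqrt2$ and $n\lambda\ge1$. Define
$$
Qy=\frac1n\sum_j\Delta(\cdot,X_j)\,y_j .
$$
Then $\mathbb E\|Q\|_{\rm HS}^2=d^2$. By (2) and (12),
$$
(T_\phi-T_\psi-Q)y=\underbrace{g-Qy}_{E_1y}+\underbrace{SR(S^*g-S_n^*g^\circ)}_{E_2y}-\underbrace{\frac1{n\lambda}T_\phi\big((c(X_i)r_i)_i\big)}_{E_3y}.
$$
By the triangle inequality, $|H-d|\le\sum_{l=1}^3(\mathbb E\|E_l\|_{\rm HS}^2)^{1/2}$. Write $T_\psi y=\psi^\top\gamma$, and note that the map $y\mapsto\gamma$ has norm at most $\lambda^{-1/2}$.

**Term 1.** We have $E_1y=h(\cdot)^\top\gamma$, where
$$
h(x)=\int\Delta(x,x')\psi(x')\,dP(x')-\frac1n\sum_j\Delta(x,X_j)\psi(X_j).
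$$
This is a centered average, so $\mathbb E\int|h|^2dP\le d^2/n$. Hence $\mathbb E\|E_1\|_{\rm HS}^2\le d^2/(n\lambda)$.

**Term 2.** Put $F(x,x')=\Delta(x,x')\phi(x)\psi(x')^\top$, and let
$$
F_0=\iint F\,dP\,dP,\qquad F_1=\frac1n\sum_i\int F(X_i,\cdot)\,dP,\qquad F_2=\frac1n\sum_j\int F(\cdot,X_j)\,dP .
$$
Substituting $r_j=y_j-\psi(X_j)^\top\gamma$ gives
$$
S^*g-S_n^*g^\circ=\frac1n\sum_jw_jy_j+W\gamma,
$$
where
$$
w_j=\int\phi\,\Delta(\cdot,X_j)\,dP-\frac1n\sum_{i\ne j}\phi(X_i)\Delta(X_i,X_j),\qquad W=F_0-F_1-F_2+\frac1{n^2}\sum_{i\ne j}F(X_i,X_j).
$$

Given $X_j$, the vector $w_j$ has mean of norm at most $a(X_j)/n$, and total variance at most $(n-1)a(X_j)^2/n^2$. Thus $\mathbb E|w_j|^2\le d^2/n$.

Let $\tilde F$ be $F$ centered in each variable. Then
$$
W=\frac1{n^2}\sum_{i\ne j}\tilde F(X_i,X_j)+\frac1n(F_0-F_1-F_2).
$$
Terms of the sum that belong to different unordered pairs are orthogonal in $L^2$. Each of $\tilde F,F_0,F_1,F_2$ has mean square Hilbert–Schmidt norm at most $d^2$. Hence $\mathbb E\|W\|_{\rm HS}^2\lesssim d^2/n^2$.

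Set
$$
\Xi^2=\frac1n\sum_j|w_j|^2+\frac{\|W\|_{\rm HS}^2}{\lambda}.
$$
We have shown that $\mathbb E\Xi^2\lesssim d^2/n$. Cauchy–Schwarz also gives the deterministic bound $\Xi^2\lesssim V^2/\lambda$. By the last part of Lemma 4,
$$
\mathbb E[\kappa\,\Xi^2]\lesssim\mathbb E\Xi^2+\frac1\lambda\mathbb E[(\kappa-32)_+V^2]\lesssim\frac{d^2}n+\frac{d^2}{n^2\lambda}\lesssim\frac{d^2}n .
$$
Since $\|E_2\|_{\rm HS}^2\le2\kappa\,\Xi^2/\lambda$, we obtain $\mathbb E\|E_2\|_{\rm HS}^2\lesssim d^2/(n\lambda)$.

**Term 3.** The map $r\mapsto\frac1n\sum_i\phi(X_i)c(X_i)r_i$ has squared Hilbert–Schmidt norm at most $\frac1n\sum_ic(X_i)^2$. Compose it with the contraction $y\mapsto r$ and with $SR$. Lemma 4 then gives
$$
\mathbb E\|E_3\|_{\rm HS}^2\le\frac1{n^2\lambda^3}\,\mathbb E\Big[\frac\kappa n\sum_ic(X_i)^2\Big]\lesssim\frac{\nu_\lambda^2}{n^2\lambda^3}.
$$

Combining the three bounds proves (3). ∎
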